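# 2D compressed learning at its limit: sharp bounds for classifiers that share one bilinear projection

Claude

*Autonomous unpublished manuscript*

**Abstract**
2D compressed learning trains a support matrix machine (SMM) on $k\times k$ sketches $\Phi_1X\Phi_2^T$ of matrix data. We determine how accurate linear classifiers on such sketches can be when the projection is chosen in the best possible way and is shared by $K$ classifiers. The answer is governed by $D=k\lceil k/K\rceil$, rather than by the number $k^2$ of measurements. For $K$ classifiers and $N\ge100D$ data matrices, all of Frobenius norm at most one, the optimal worst-case error in the scores has order $\min\{1,\sqrt{\log(N/D)/D}\}$. We also find the exact order under a rank bound on the data and a nuclear norm bound on the classifiers. The lower bounds come from simple examples. The matching construction is dimension-free and depends on the data and the classifiers. Finally, we determine the order of the best possible excess hinge risk for $K$ tasks.

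**Keywords** 2D compressed learning · Bilinear projection · Support matrix machine · Lower bounds · Rank reduction

## 1 Introduction

The support matrix machine (Luo et al. 2015) classifies matrix data by a linear score, and penalizes the Frobenius and nuclear norms of the weight matrix. To lower its cost, Ma and Chen (2019) proposed training it on bilinear sketches $\Phi_1X\Phi_2^T$, extending the compressed learning of Calderbank et al. (2009).

Their error bound is expressed through the restricted isometry constant of $\Phi_2\otimes\Phi_1$ on low-rank matrices. This constant is at least one as soon as either side is compressed: if $\Phi_1u=0$, the rank-one matrix $uv^T$ is mapped to zero (compare Iwen et al. 2021, Remark 2). Restricted isometry therefore does not tell us what a $k\times k$ sketch can achieve.

In this paper we ask for the best guarantee that any choice of $\Phi_1,\Phi_2$ can give. Compressed data usually serve several classifiers, so we fix $K$ weight matrices and $N$ data matrices and let the projection depend on all of them. A projection fitted to one task corresponds to $K=1$. A projection that must serve every task, as intended by Ma and Chen, corresponds to $K\to\infty$.

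Suppose that all matrices have Frobenius norm at most one, and that $\epsilon$ is below an absolute constant. We show that the side length needed in the worst case to reproduce all $KN$ scores within $\epsilon$, by linear classifiers on the sketches, has order

$$\min\{m,\sqrt{Km}\},\qquad m=\epsilon^{-2}\log(1+\epsilon^2N). \tag{1}$$

The number of measurements thus grows linearly in $K$ until it reaches $m^2$. Our main theorem also gives the sharp dependence on the rank of the data and the nuclear norm of the classifiers. A companion theorem treats the hinge risk of the SMM.

The closest earlier results concern vectors. There, $O(m)$ unstructured measurements serve all classifiers at once (Carl and Pajor 1988). The same quantity appears in the bipartite Johnson–Lindenstrauss theorem of Alon and Klartag (2017) and the sharp Johnson–Lindenstrauss theorem of Jain (2026).

For matrices, a Gaussian projection on each side gives $k=O(\epsilon^{-2}\log(KN))$. Truncating singular value decompositions gives $O(Kr/\epsilon^2)$ for data of rank $r$. The rank reduction argument of Barvinok (1995) and Pataki (1998) gives $O(\sqrt{KN})$. Udell and Townsend (2019) and Budzinskiy (2023) approximate a single matrix entrywise, and Ye (2005) fits a shared bilinear projection in Frobenius norm. None of these results gives (1), and to our knowledge the sharp dependence on $K$ and $N$ was not known.

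Keeping the leading singular directions and sketching the rest, as in Hutch++ (Meyer et al. 2021), gives the right error in mean square. We use this for the hinge risk. For the maximum error it is not enough: a union bound pays $\log(KN)$, and the sketching error has heavy tails once $\log N$ exceeds $k$. Our construction instead correlates the left and right projections, so that every error term is dominated by a Gaussian matrix.

The construction borrows a factorization and a truncation from the theory of noncommutative Khintchine inequalities (Lust-Piquard and Pisier 1991; Haagerup and Musat 2007; Cadilhac 2019). Obtaining the sharp logarithm from Šidák's inequality follows work on vector balancing (Giannopoulos 1997) and Alon and Klartag (2017).

Section 2 fixes notation. Section 3 constructs the projections. Section 4 states the main results, and Sect. 5 gives the examples that prove the lower bounds. Section 6 concludes.

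## 2 Preliminaries

### 2.1 Notation

We write $\langle W,X\rangle=\mathrm{tr}(W^TX)$, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|$ for the Frobenius, nuclear and spectral norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only.

A family $\mathbf W=(W_1,\dots,W_K)$ of $d_1\times d_2$ matrices has norm $\|\mathbf W\|_F=(\sum_j\|W_j\|_F^2)^{1/2}$. Its *joint rank* is the larger of the dimensions of the sum of its column spaces and the sum of its row spaces. Joint rank is subadditive. It is at most $k$ exactly when $W_j=\Phi_1^TZ_j\Phi_2$ for some $\Phi_1\in\mathbb R^{k\times d_1}$, $\Phi_2\in\mathbb R^{k\times d_2}$ and $Z_j\in\mathbb R^{k\times k}$. Since

$$\langle Z_j,\Phi_1X\Phi_2^T\rangle=\langle\Phi_1^TZ_j\Phi_2,X\rangle,$$

the families of joint rank at most $k$ are exactly the families of linear classifiers on a common $k\times k$ sketch.

Given data $X_1,\dots,X_N$ with $\|X_i\|_F\le1$, we measure errors by the seminorm

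$$|V|=\max_i|\langle V,X_i\rangle|.$$

### 2.2 Support matrix machine

With parameters $C>0$ and $\tau\ge0$, the SMM minimizes

$$\frac1N\sum_{i=1}^N(1-y_i\langle W,X_i\rangle)_++\frac{\Omega(W)}C,\qquad\Omega(W)=\frac12\|W\|_F^2+\tau\|W\|_*. \tag{2}$$

Its solution is bounded in both norms. After rescaling, we therefore consider the classes

$$\mathcal W_\rho=\{W:\|W\|_F\le1,\ \|W\|_*\le\sqrt\rho\},\qquad1\le\rho\le\infty.$$

### 2.3 Gaussian inequalities

Let $\Gamma$ be a standard Gaussian matrix. Besides Gaussian concentration, we use four published results.

- **(G1)** $\mathbb P(|\Gamma|\le t)\ge\prod_i\mathbb P(|\langle\Gamma,X_i\rangle|\le t)$ (Šidák 1967).
- **(G2)** For a closed set $\mathcal A$, $\mathbb E\,\mathrm{dist}_F(\Gamma,\mathcal A)^2\le2\log(1/\mathbb P(\Gamma\in\mathcal A))$. This follows from the transportation inequality of Talagrand (1996), applied to the Gaussian measure conditioned on $\mathcal A$.
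- **(G3)** If $\Gamma$ has $q$ columns, then $\mathbb E\|B\Gamma\|\le\|B\|_F+\sqrt q\|B\|$ (see Halko et al. 2011, Proposition 10.1).
- **(G4)** If a centered process satisfies $\|\zeta_Y-\zeta_{Y'}\|_{\psi_2}\le L\|Y-Y'\|_F$ on $\mathcal S$, then $\mathbb E\sup_{Y,Y'\in\mathcal S}|\zeta_Y-\zeta_{Y'}|\lesssim L\,\mathbb E\sup_{Y\in\mathcal S}\langle\Gamma,Y\rangle$. This is Talagrand's comparison theorem (see Vershynin 2018, Sect. 8.6).

## 3 Shared bilinear projections

Throughout this section $X_1,\dots,X_N$ are arbitrary matrices of Frobenius norm at most one.

### 3.1 A projection that serves every classifier

A centered Gaussian matrix $\Gamma$ has *scale* $\sigma$ if $\mathbb E\langle\Gamma,X\rangle^2\le\sigma^2\|X\|_F^2$ for all $X$.

**Lemma 1** *Let $s>0$ and $t=\sqrt{2\log(1+N/s)}$. Let $\Gamma$ have scale $\sigma$, and let $U$ be the point of $\{U:|U|\le\sigma t\}$ nearest to $\Gamma$. Then $\mathbb E\|\Gamma-U\|_F^2\le2s\sigma^2$.*

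*Proof* Take $\sigma=1$. The squared distance to a convex set is convex. By adding an independent Gaussian matrix and using Jensen's inequality, we may assume that $\Gamma$ is standard. By (G1),

$$\mathbb P(|\Gamma|\le t)\ge(1-e^{-t^2/2})^N=(1+s/N)^{-N}\ge e^{-s}.$$

Now apply (G2). □

The next lemma is a bilinear form of the Carl–Pajor theorem.

**Lemma 2** *For every $k\ge1$ there are $\Phi_1,\Phi_2$ with $k$ rows such that, for every $W$,*

$$\min_Z|W-\Phi_1^TZ\Phi_2|\lesssim\|W\|_F\sqrt{\frac{\log(2+N/k)}k}.$$

*Proof* If $\log N>2k$, then $\log(2+N/k)\ge k$ and $Z=0$ suffices. Assume $\log N\le2k$. Take $s=\alpha k$ in Lemma 1, where $\alpha$ is a small absolute constant, and put

$$\eta=t/\sqrt{\alpha k}\lesssim\sqrt{\log(2+N/k)/k}.$$

Let $Y_1,\dots,Y_N$ have Frobenius norm at most one, and write $Y_a=\sum_ia_iY_i$. We claim that some $\Phi$ with $k$ rows satisfies

$$\max_i\|\Phi Y_i\|_F\le4,\qquad\|Y_a\|_F\le4\|\Phi Y_a\|_F+\eta\|a\|_1\quad\text{for all }a\in\mathbb R^N. \tag{3}$$

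Let $\Phi$ have rows $g_\omega^T/\sqrt k$, with independent standard Gaussian vectors $g_\omega$. By concentration, the first inequality fails with probability at most $Ne^{-9k/2}<1/3$.

For the second, let $\mathcal S=\{Y_a:\|Y_a\|_F\le1,\ \|a\|_1\le1/\eta\}$. Lemma 1, applied to the $Y_i$, gives

$$\mathbb E\sup_{Y\in\mathcal S}\langle\Gamma,Y\rangle\le t/\eta+\sqrt{2s}\le3\sqrt{\alpha k}.$$

Put $\zeta_Y=k^{-1}\sum_\omega(\|Y^Tg_\omega\|-\mathbb E\|Y^Tg_\omega\|)$. The difference $\|Y^Tg\|-\|Y'^Tg\|$ is bounded in absolute value by $\|(Y-Y')^Tg\|$, whose $\psi_2$ norm is $O(\|Y-Y'\|_F)$. Hence (G4) applies with $L\lesssim k^{-1/2}$. Since $\zeta_0=0$, for small $\alpha$ we have $\sup_{\mathcal S}|\zeta_Y|\le1/4$ with probability at least $2/3$.

Hölder's inequality and $\mathbb E\|Y^Tg\|^4\le3\|Y\|_F^4$ give $\mathbb E\|Y^Tg\|\ge\|Y\|_F/\sqrt3$. On the last event, every $Y\in\mathcal S$ of unit norm therefore satisfies

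$$\|\Phi Y\|_F\ge k^{-1}\sum_\omega\|Y^Tg_\omega\|\ge1/4.$$

If $\|Y_a\|_F>\eta\|a\|_1$, this applies to $Y_a/\|Y_a\|_F$. This proves (3).

Apply (3) to the $X_i$ to obtain $\Phi_1$, and then to the matrices $(\Phi_1X_i)^T/4$ to obtain $\Phi_2$. If $\Phi_1X_a\Phi_2^T=0$, then $\|\Phi_1X_a\|_F\le4\eta\|a\|_1$, and so $\|X_a\|_F\le17\eta\|a\|_1$. By linear programming duality,

$$\min_Z|W-\Phi_1^TZ\Phi_2|=\max\{\langle W,X_a\rangle:\|a\|_1\le1,\ \Phi_1X_a\Phi_2^T=0\}\le17\eta\|W\|_F.\qquad\square$$

### 3.2 A projection fitted to $K$ classifiers

The matrices of a family need not have common singular vectors. The following factorization takes their place. It is known from work on noncommutative Khintchine inequalities (see Cadilhac 2019), and we include a proof.

**Lemma 3** *Every family can be written as $W_j=AM_j+M_jB$, where $A,B\succeq0$ and*

$$\sum_jM_jM_j^T\preceq I,\qquad\sum_jM_j^TM_j\preceq I,\qquad\|A\|_F^2+\|B\|_F^2\le\|\mathbf W\|_F^2.$$

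*Proof* Maximize $\sum_j\langle W_j,M_j\rangle$ under the first two constraints. This is a convex problem with a compact feasible set, and $\mathbf M=0$ is strictly feasible. Let $A/2,B/2\succeq0$ be Lagrange multipliers.

Stationarity gives $W_j=AM_j+M_jB$. Complementary slackness gives $A\sum_jM_jM_j^T=A$ and $B\sum_jM_j^TM_j=B$. Therefore

$$\|\mathbf W\|_F^2=\|A\|_F^2+\|B\|_F^2+2\sum_j\|A^{1/2}M_jB^{1/2}\|_F^2.\qquad\square$$

Next we compare a random matrix of low rank with a Gaussian matrix.

**Lemma 4** *Let $\mathcal N$ be a seminorm on families such that $\mathbb E\mathcal N(\boldsymbol\Gamma)\le\kappa\sigma$ whenever every $\Gamma_j$ is Gaussian with scale $\sigma$. Let $B\succeq0$, let $\|F_{j\omega}\|\le\lambda$, and let $g_1,\dots,g_q$ be independent standard Gaussian vectors. Put*

$$Q_j=\frac1q\sum_{\omega=1}^qF_{j\omega}g_\omega g_\omega^TB.$$

*Then*

$$\mathbb E\mathcal N(\mathbf Q-\mathbb E\mathbf Q)\le\frac{2\kappa\lambda}q\left(\|B\|_F+\sqrt q\|B\|\right).$$

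*The same holds with $B$ on the left and $F_{j\omega}$ on the right.*

*Proof* Let $\mathbf Q'$ be built from independent copies $g'_\omega$. By Jensen's inequality it suffices to bound $\mathbb E\mathcal N(\mathbf Q-\mathbf Q')$. The vectors $u_\omega=(g_\omega+g'_\omega)/\sqrt2$ and $v_\omega=(g_\omega-g'_\omega)/\sqrt2$ are independent and standard, and

$$g_\omega g_\omega^T-g'_\omega g_\omega'^T=u_\omega v_\omega^T+v_\omega u_\omega^T.$$

So $\mathbf Q-\mathbf Q'$ is a sum of two families, each distributed as $\Gamma_j=q^{-1}\sum_\omega F_{j\omega}u_\omega v_\omega^TB$.

Condition on $G=[v_1\cdots v_q]$. Each $\Gamma_j$ is then centered Gaussian, with

$$\mathbb E_u\langle\Gamma_j,X\rangle^2=\frac1{q^2}\sum_\omega\|F_{j\omega}^TXBv_\omega\|^2\le\frac{\lambda^2}{q^2}\|BG\|^2\|X\|_F^2.$$

Use the hypothesis with $\sigma=\lambda\|BG\|/q$, and then (G3). The transposed case is identical. □

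The main step spends joint rank $O(q)$ and leaves two errors. One is small on the data, and the other is small in Frobenius norm.

**Lemma 5** *Let $q\ge K$ be a power of two. Every family of $K$ matrices can be written as $\mathbf W=\mathbf W'+\mathbf U+\mathbf V$, where $\mathbf W'$ has joint rank at most $6q$ and*

$$\max_j|U_j|\lesssim\frac{\|\mathbf W\|_F}q\sqrt{\log\left(2+\frac{NK}{q^2}\right)},\qquad\|\mathbf V\|_F\le\frac14\|\mathbf W\|_F.$$

*Proof* Put $s=q^2/(8\cdot10^6K)$, take $t$ from Lemma 1, and put $\theta=2000t/q$. Define the seminorm

$$\mathcal N(\mathbf Y)=\min_{\mathbf U}\left\{\theta^{-1}\max_j|U_j|+\|\mathbf Y-\mathbf U\|_F\right\}\le\|\mathbf Y\|_F.$$

It suffices to find $\mathbf W'$ of joint rank at most $6q$ with $\mathcal N(\mathbf W-\mathbf W')\le\|\mathbf W\|_F/4$. By Lemma 1, the hypothesis of Lemma 4 holds with

$$\kappa=t/\theta+\sqrt{2Ks}=q/1000.$$

Take the factorization of Lemma 3. We approximate the family $(M_jB)_j$ first. Write $B=B_0+B_1$, where $B_0$ keeps the $q$ largest eigenvalues. Then $\sqrt q\|B_1\|\le\|B\|_F$.

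*The family $(M_jB_0)_j$.* Its rows already lie in a common space of dimension at most $q$. Put

$$S=\Big(\sum_jM_jB_0^2M_j^T\Big)^{1/2},\qquad L_j=S^+M_jB_0,$$

where $S^+$ is the pseudoinverse. Then $M_jB_0=SL_j$, $\|L_j\|\le1$ and $\|S\|_F\le\|B\|_F$. Split $S=S_0+S_1$ as we split $B$, and replace $SL_j$ by

$$S_0L_j+\frac1q\sum_\omega S_1g_\omega g_\omega^TL_j.$$

The rows stay in the range of $B_0$. The columns lie in the span of the range of $S_0$ and the vectors $S_1g_\omega$. So the joint rank is at most $2q$. By Lemma 4, some outcome has error at most $0.004\|B\|_F$ in $\mathcal N$.

*The family $(M_jB_1)_j$.* Let $(h_{\omega j})$ consist of $K$ columns of a $q\times q$ Hadamard matrix. Let $\xi_1,\dots,\xi_K$ be independent random signs, and put

$$\hat M_\omega=\sum_lh_{\omega l}\xi_lM_l,\qquad\text{so that}\qquad M_j=\frac1q\sum_\omega\xi_jh_{\omega j}\hat M_\omega.$$

The inequality $(Y+Y^T)^2\preceq2(YY^T+Y^TY)$ and the two constraints on $\mathbf M$ give

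$$\begin{aligned}\mathbb E(\hat M_\omega^T\hat M_\omega)^2&=\Big(\sum_jM_j^TM_j\Big)^2+\sum_{j<l}(M_j^TM_l+M_l^TM_j)^2\\&\preceq I+2\sum_{j,l}M_j^TM_lM_l^TM_j\preceq3I.\end{aligned}$$

Obtain $F_\omega$ from $\hat M_\omega$ by setting the singular values above $\lambda=20$ to zero. Then

$$(\hat M_\omega-F_\omega)^T(\hat M_\omega-F_\omega)\preceq\lambda^{-2}(\hat M_\omega^T\hat M_\omega)^2.$$

By Bessel's inequality for the Hadamard columns, some choice of signs satisfies

$$\sum_j\Big\|M_jB_1-\frac1q\sum_\omega\xi_jh_{\omega j}F_\omega B_1\Big\|_F^2\le\frac1q\sum_\omega\|(\hat M_\omega-F_\omega)B_1\|_F^2\le\frac3{400}\|B\|_F^2. \tag{4}$$

Fix these signs and replace $M_jB_1$ by

$$Q_j=\frac1q\sum_\omega\xi_jh_{\omega j}\,(F_\omega g_\omega)(B_1g_\omega)^T.$$

Only the scalar coefficients depend on $j$, so $\mathbf Q$ has joint rank at most $q$. Its mean is the family subtracted in (4). By (4) and Lemma 4, some outcome has error at most $(\sqrt3/20+0.08)\|B\|_F$ in $\mathcal N$.

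Together, the two steps approximate $(M_jB)_j$ with joint rank at most $3q$ and error at most $0.171\|B\|_F$. The transposed argument treats $(AM_j)_j$. The total error is at most

$$0.171(\|A\|_F+\|B\|_F)\le0.171\sqrt2\,\|\mathbf W\|_F\le\tfrac14\|\mathbf W\|_F.\qquad\square$$

Iterating this lemma gives a rank reduction theorem for families.

**Theorem 1** *For every family $\mathbf W$ of $K$ matrices and every $k\ge1$, there is a family $\mathbf W'$ of joint rank at most $k$ such that*

$$\max_j|W_j-W'_j|\lesssim\frac{\|\mathbf W\|_F}k\sqrt{\log\left(2+\frac{NK}{k^2}\right)}.$$

*Proof* Normalize $\|\mathbf W\|_F=1$. For $k<13$ take $\mathbf W'=0$. Otherwise let $q=2^L$ be the largest power of two with $13q\le k$. Put $q_i=2^{-i}q$ and $\Lambda=\log(2+NK/q^2)$.

Initially all indices are active, with residuals $W_j$. In round $i=0,\dots,L$, we do two things:

1. If more than $q_i$ indices are active, retire all but the $q_i$ whose residuals have the largest Frobenius norms.
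2. Apply Lemma 5 with $q_i$ to the active residuals, and take $\mathbf V$ as the new residuals.

In round $L+1$, retire the remaining index.

At the start of round $i$, the active family has norm at most $4^{-i}$. The rounds use joint rank at most $\sum_i6q_i\le12q$. For each index, the terms $U_j$ contribute an error of order at most

$$\sum_i\frac{4^{-i}}{q_i}\sqrt{(2i+1)\Lambda}\lesssim\frac{\sqrt\Lambda}q.$$

A residual retired in round $i$ has squared norm at most $16^{-i}/q_i=8^{-i}/q$. Retirement in that round implies $K>2^{-i}q$, and hence $\log(2+N/q)\le(i+1)\Lambda$. One application of Lemma 2 with $q$ rows now approximates all retired residuals, each with error of order at most

$$\sqrt{8^{-i}(i+1)\Lambda}\,/q\le\sqrt\Lambda/q.$$

The total joint rank is at most $13q\le k$, and $q\asymp k$. □

## 4 Theoretical results

Define the optimal worst-case error

$$\mathcal E=\sup\ \inf_{\Phi_1,\Phi_2,Z_1,\dots,Z_K}\ \max_{i,j}\left|\langle W_j,X_i\rangle-\langle Z_j,\Phi_1X_i\Phi_2^T\rangle\right|.$$

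Here $\Phi_1,\Phi_2$ have $k$ rows. The supremum runs over all dimensions, all $W_1,\dots,W_K\in\mathcal W_\rho$, and all $X_1,\dots,X_N$ of Frobenius norm at most one and rank at most $r$, where $1\le r\le\infty$. From now on,

$$b=\lceil k/K\rceil,\qquad D=kb,\qquad\mu=\min\{1,\sqrt{\rho/b}\}.$$

**Theorem 2** *Let $k,K,N\ge1$.*

*(a) We have*

$$\mathcal E\lesssim\mu\,\min\left\{1,\ \sqrt{\frac rb},\ \sqrt{\frac{\log(2+N/D)}D}\right\}.$$

*(b) If $N\le D/4$, then $\mathcal E=0$.*

*(c) If $N\ge100D$, the bound in (a) is sharp up to an absolute constant, already for matrices of size $4k\times2b$.*

*Proof* See "Appendix 1" for (a) and (b), and Sect. 5.1 for (c). □

The last term in (a) is the Carl–Pajor bound for $D$ unstructured measurements. In this sense a $k\times k$ sketch is worth about $k^2/K$ measurements when $K\le k$, and only $k$ when $K\ge k$. The nuclear norm bound improves the order only when $k\gg K\rho$.

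**Corollary 1** *Let $r=\rho=\infty$, and let $\epsilon>0$ be below a suitable absolute constant. For all $K,N\ge1$, the least $k\ge1$ with $\mathcal E\le\epsilon$ has the order given in (1).*

*Proof* See "Appendix 2". □

We now turn to the quantity bounded in Theorem 7 of Ma and Chen (2019). Task $j$ has its own distribution on pairs $(X,y)$ with $\|X\|_F\le R$. Its hinge risk is $H_j(W)=\mathbb E(1-y\langle W,X\rangle)_+$.

**Theorem 3** *(a) Given $W_1,\dots,W_K\in\mathcal W_\rho$, there are random $\Phi_1,\Phi_2$ with $k$ rows, whose law depends only on $k$ and the $W_j$, with the following property. Let $\hat Z_j$ be the SMM (2) trained on the sketches of $N$ independent samples of task $j$. For all task distributions and every $j$,*

$$\mathbb E\,H_j(\Phi_1^T\hat Z_j\Phi_2)\le H_j(W_j)+\frac{14R\mu}{\sqrt D}+\frac{\Omega(W_j)}C+\frac{2CR^2}N.$$

*(b) For $R\ge4$, there are $W_1,\dots,W_K\in\mathcal W_\rho$ and task distributions on matrices of rank at most two such that all $\Phi_1,\Phi_2$ with $k$ rows and all $Z_1,\dots,Z_K$ satisfy*

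$$\frac1K\sum_j\left[H_j(\Phi_1^TZ_j\Phi_2)-H_j(W_j)\right]\gtrsim\min\left\{1,\frac{R\mu}{\sqrt D}\right\}.$$

*Proof* See "Appendix 3" for (a) and Sect. 5.2 for (b). □

With $C=\sqrt N$, the last two terms in (a) vanish as $N\to\infty$. The zero classifier has hinge risk one. So, for $R\ge4$, the worst-case price of the best bilinear compression has order $\min\{1,R\mu/\sqrt D\}$.

## 5 Extremal examples

Both lower bounds use the same matrices. Put

$$K'=\lceil k/b\rceil\le K,\qquad n=2bK',\qquad\nu=\frac\mu{2\sqrt b}.$$

Then $2k\le n\le4k$. Split the identity into blocks of $2b$ columns, $I_n=[J_1\cdots J_{K'}]$, and define $J_j$ periodically for $j>K'$. We have $\|\nu J_j\|_F\le1$ and $\|\nu J_j\|_*=\mu\sqrt b\le\sqrt\rho$.

Let $Y_1,\dots,Y_K\in\mathbb R^{n\times2b}$ have joint rank at most $k$. Let $P$ project onto the orthogonal complement of the sum of their column spaces, and put $p_j=\|PJ_j\|_F^2/(2b)\in[0,1]$. Since $\|P\|_F^2\ge n-k\ge n/2$ and $PY_j=0$,

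$$\sum_{j\le K'}p_j\ge\frac{K'}2,\qquad\|Y_j-w\nu J_j\|_F\ge|w|\nu\sqrt{2bp_j}\quad\text{for all }w\in\mathbb R. \tag{5}$$

### 5.1 The example for the maximum error

Take $W_j=\nu J_j$. By (5), for every family $\mathbf Y$ of joint rank at most $k$, some $j$ has $\|W_j-Y_j\|_F\ge\mu/2$. We choose data that detect any difference of this size. Put

$$\ell=\min\{D,\ rk,\ \lfloor\log_5(N/(20D))\rfloor\}\ge1.$$

Partition the entries of an $n\times2b$ matrix into groups of size at most $\ell$. If $\ell\le n$, cut each column into $\lceil n/\ell\rceil$ pieces. If $\ell>n$, take $\lfloor\ell/n\rfloor$ whole columns at a time. In both cases there are at most $4bn/\ell+1\le20D/\ell$ groups, and a matrix supported on one group has rank at most $r$.

For each group, take a $1/2$-net of the unit sphere of the matrices supported on it, with at most $5^\ell$ points. These nets contain at most $20D\cdot5^\ell\le N$ matrices in total. They are the data, repeated if necessary.

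On some group, $W_j-Y_j$ has norm at least $(\mu/2)\sqrt{\ell/(20D)}$. Its inner product with some net point is at least half of this. Hence

$$\mathcal E\ge\frac\mu{18}\sqrt{\frac\ell D}\asymp\mu\min\left\{1,\sqrt{\frac rb},\sqrt{\frac{\log(2+N/D)}D}\right\},$$

which proves Theorem 2(c). □

### 5.2 The example for the hinge risk

Let $u\in\mathbb R^n$ and $v\in\mathbb R^{2b}$ be independent uniform sign vectors, scaled to unit length. Put $a=R/3$. For task $j$, take the block diagonal matrices

$$W_j=\tfrac12(\nu J_j\oplus1),\qquad X=a\,uv^T\oplus(2-a\nu\,u^TJ_jv).$$

Then $W_j\in\mathcal W_\rho$, $\mathrm{rank}\,X\le2$, $\|X\|_F\le2+3a/2\le R$ and $\langle W_j,X\rangle=1$. Independently of $X$, let $y=1$ with probability $3/4$ and $y=-1$ otherwise. Relative to the score $1$, a score $f$ has excess conditional risk

$$\tfrac34(1-f)_++\tfrac14(1+f)_+-\tfrac12\ge\tfrac14|f-1|.$$

Let $Y_j$ and $w_j$ be the two diagonal blocks of $\Phi_1^TZ_j\Phi_2$. The family $\mathbf Y$ has joint rank at most $k$, and the score in task $j$ is

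$$f=2w_j+a\,u^T(Y_j-w_j\nu J_j)v.$$

The second term is symmetric, and its fourth moment is at most nine times its squared second moment.

If $w_j<1/4$, then $\mathbb E|f-1|\ge|2w_j-1|\ge1/2$. Otherwise, symmetry, Hölder's inequality and (5) give

$$\mathbb E|f-1|\ge\frac{a\|Y_j-w_j\nu J_j\|_F}{3\sqrt{2bn}}\ge\frac{a\nu p_j}{12\sqrt n}\ge\frac{p_jR\mu}{144\sqrt D}.$$

In both cases the excess risk is at least $p_j\min\{1,R\mu/\sqrt D\}/576$. Finally, $\sum_{j\le K}p_j\ge\lfloor K/K'\rfloor K'/2\ge K/4$. This proves Theorem 3(b). □

## 6 Conclusion

We have determined, up to absolute constants, the best worst-case accuracy of $K$ linear classifiers that share one $k\times k$ bilinear sketch. Both the maximum score error and the excess hinge risk are governed by $D=k\lceil k/K\rceil$. Fitting the projection to the classifiers helps while $K<k$. Beyond that point, no choice of measurement matrices makes the $k^2$ measurements worth more than order $k$.

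The construction behind Theorem 2 does not control the norms of the sketches or of the compressed classifiers, while the one behind Theorem 3 controls both in expectation. We leave open whether the sharp maximum error can be attained together with such control.

## Appendices

### Appendix 1: The proof of Theorem 2(a) and (b)

*Proof* (a) Put $b'=\lfloor k/(2K)\rfloor$, so that $b'+1\ge b/2$. Keep the $b'$ leading singular components of each $W_j$ exactly. This uses joint rank at most $\lfloor k/2\rfloor$. The remainders $\bar W_j$ satisfy

$$\|\bar W_j\|\le\min\left\{\frac1{\sqrt{b'+1}},\frac{\sqrt\rho}{b'+1}\right\}\le\frac{2\mu}{\sqrt b},\qquad\|\bar W_j\|_F^2\le\min\{1,\|\bar W_j\|\,\|W_j\|_*\}\le2\mu^2. \tag{6}$$

Since $\|X_i\|_*\le\sqrt r$, discarding the remainders gives error at most $2\mu\min\{1,\sqrt{r/b}\}$.

For the third term, approximate the remainders with joint rank $\lceil k/2\rceil$. If $K\ge k$, then $D=k$ and we use Lemma 2. If $K<k$, then $D\asymp k^2/K$ and we use Theorem 1 with $\|\bar{\mathbf W}\|_F\le\mu\sqrt{2K}$.

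(b) If $K\ge k$, then $N\le k$. The score vectors $(\langle W,X_i\rangle)_i$ form a subspace of $\mathbb R^N$, which is spanned by the score vectors of at most $N$ rank-one matrices. Replace each $W_j$ by a combination of these with the same scores.

If $K<k$, then $KN\le k^2/2$, and we use the argument of Barvinok and Pataki. Suppose that the sum of the column spaces has dimension $n>k$. The symmetric operators on it form a space of dimension $n(n+1)/2>KN$. So some nonzero symmetric $S$ on it satisfies $\langle SW_j,X_i\rangle=0$ for all $i,j$.

Scale $S$ to have eigenvalue $-1$, and replace every $W_j$ by $(I+S)W_j$. The scores are unchanged, the column dimension drops, and the row spaces do not grow. Repeat until the column dimension is at most $k$, and then do the same for the rows. □

### Appendix 2: The proof of Corollary 1

*Proof* We have $D\asymp\max\{k,k^2/K\}$ and $\log2\le m\le N$. It suffices to show that $D\ge c_1m$ gives $\mathcal E\le\epsilon$, and that $D\le c_2m$ does not, for absolute constants $c_1,c_2$. Put $x=\epsilon^2N$.

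Let $D\ge c_1m$ with $c_1$ large. If $x\le1$, then $m\ge N\log2$ and Theorem 2(b) applies. If $x>1$, then $D\ge\epsilon^{-2}$, so $\log(2+N/D)\le2\log(1+x)$. Theorem 2(a) then gives $\mathcal E\lesssim\epsilon/\sqrt{c_1}$.

Let $D\le c_2m$ with $c_2\le1/100$. Then $N\ge100D$ and $N/D\ge x/\log(1+x)\ge\sqrt{1+x}$. Theorem 2(c) gives $\mathcal E\gtrsim\min\{1,\epsilon/\sqrt{c_2}\}$, so $\mathcal E>\epsilon$ when $c_2$ and $\epsilon$ are small. □

### Appendix 3: The proof of Theorem 3(a)

*Proof* Split $W_j$ as in Appendix 1. Let $P_1$ and $P_2$ project onto the sums of the column spaces and of the row spaces of the leading parts. Let $\Psi_1,\Psi_2$ be independent, with $k'=\lceil k/2\rceil$ rows and independent $N(0,1/k')$ entries. Form $\Phi_p$ by stacking an orthonormal basis of the range of $P_p$ on top of $\Psi_p(I-P_p)$, adding zero rows if needed. Then

$$\Phi_p^T\Phi_p=I+\Delta_p,\qquad\Delta_pP_p=0,\qquad\mathbb E\Delta_p=0,\qquad\mathbb E\langle\Delta_p,Y\rangle^2\le\frac4k\|Y\|_F^2. \tag{7}$$

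Take $Z_j=\Phi_1W_j\Phi_2^T$. Its score error on $X$ is

$$\langle\Delta_1\bar W_j+\bar W_j\Delta_2+\Delta_1\bar W_j\Delta_2,\ X\rangle.$$

By (6) and (7), each of the first two terms has root mean square at most $4R\mu/\sqrt D$. For the third, apply (7) to $\Delta_1$ and then to each entry of $X\Delta_2\bar W_j^T$. Its root mean square is at most $4R\|\bar W_j\|_F/k\le6R\mu/\sqrt D$. The hinge loss is 1-Lipschitz, so

$$\mathbb E\,H_j(\Phi_1^TZ_j\Phi_2)\le H_j(W_j)+14R\mu/\sqrt D.$$

Write $X_\Phi=\Phi_1X\Phi_2^T$. By independence, $\mathbb E\|X_\Phi\|_F^2=\|X\|_F^2$ for every fixed $X$. Applying this to $W_j$ and to each of its rank-one singular components gives $\mathbb E\,\Omega(Z_j)\le\Omega(W_j)$.

Finally, fix $\Phi_1,\Phi_2$ and use the stability argument of Bousquet and Elisseeff (2002). The objective (2) is $(1/C)$-strongly convex. Replacing one training sketch $X_\Phi$ by an independent copy $X'_\Phi$ therefore moves $\hat Z_j$ by at most $C(\|X_\Phi\|_F+\|X'_\Phi\|_F)/N$. Hence the expected gap between the true and empirical hinge risks of $\hat Z_j$ is at most $2C\,\mathbb E_X\|X_\Phi\|_F^2/N$. Comparing the objective at $\hat Z_j$ and at $Z_j$ gives

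$$\mathbb E_{\text{sample}}\,H_j(\Phi_1^T\hat Z_j\Phi_2)\le H_j(\Phi_1^TZ_j\Phi_2)+\frac{\Omega(Z_j)}C+\frac{2C}N\,\mathbb E_X\|X_\Phi\|_F^2.$$

Taking the expectation over $\Phi_1,\Phi_2$ completes the proof. □
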